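# Near-Optimal Attribute Auctions with Monotone Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the *attribute auction* problem of Blum and Hartline [5] when the seller pays an arbitrary monotone cost for the set of bidders she serves. This covers limited supply, multicast pricing, and every downward-closed feasibility constraint. For any class of pricing rules of pseudo-dimension $d$, we give a truthful auction that competes with the best rule in the class together with the best set of willing buyers. Its expected profit is at least a $1-\epsilon$ fraction of their revenue, less their cost, less an additive loss of $O(dh\,\epsilon^{-8}\log^2(1/\epsilon))$, where $h$ is the highest bid.

The loss does not depend on the number of bidders, the cost function, or the ratio of the highest bid to the lowest. For fixed small $\epsilon$ it is optimal up to a constant factor. For prices and bids in a fixed range $[1,H]$, we also show that a class admits ratios arbitrarily close to 1 with bounded additive loss under all monotone costs if and only if it does so for digital goods. The auction solves a perturbed pricing problem exactly, and we do not claim that it is efficient in general.

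## 1 Introduction

In an attribute auction, each of $n$ bidders wants one unit of a service. Bidder $i$ has a public attribute $a_i\in A$ and a private value $b_i\ge 0$. The seller has no prior over the values, but would like to earn as much as the best *pricing rule* $g:A\to[0,\infty)$ from some class.

Blum and Hartline [5] introduced this problem. For attributes on a line, they obtained a constant fraction of the revenue of the best rule with $m$ pieces, less $O(h)$ per piece. They motivated the model by asymmetric problems such as multicast pricing, but their results assume unlimited supply and no costs. We remove both assumptions.

**Definition 1. (Attribute Auction with Costs)** *A* monotone cost *is a public function $c$ from sets of bidders to $[0,\infty]$ with $c(\emptyset)=0$ and $c(S)\le c(T)$ whenever $S\subseteq T$. An auction is* truthful *if, for every outcome of its coins, each bidder faces a threshold that does not depend on her bid. She wins if she bids above it, loses if she bids below it, and pays it if she wins. The* profit *is the sum of the payments minus the cost of the set of winners.*

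Digital goods are the case $c=0$. A downward-closed constraint is the case in which $c$ takes only the values $0$ and $\infty$. Our benchmark chooses a rule, and then chooses whom to serve among the bidders who accept their prices:

$$\mathrm{OPT}_\epsilon(G)=\sup\Big\{(1-\epsilon)\sum_{i\in S}g(a_i)-c(S)\ :\ g\in G,\ \ g(a_i)\le b_i\text{ for all }i\in S\Big\}.$$

Under a feasibility constraint this equals $(1-\epsilon)\mathrm{OPT}_0(G)$. With general costs, it is at least a $1-\epsilon/\lambda$ fraction of the profit of any solution whose profit is at least $\lambda$ times its revenue.

The *pseudo-dimension* of $G$ is the largest size of a set of pairs $(a,r)$ such that every subset has the form $\{(a,r):g(a)>r\}$ for some $g\in G$.

**Theorem 1.1.** *Let $0<\epsilon\le 1/2$, let $c$ be a monotone cost, and let $G_1,G_2,\ldots$ be nonempty classes, where $G_d$ has pseudo-dimension at most $d$. There is a truthful auction whose expected profit on every bid vector is at least*

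$$\sup_{d\ge1}\ \big[\mathrm{OPT}_\epsilon(G_d)-\gamma\, d\,h\big],\qquad \gamma=O\big(\epsilon^{-8}\log^2(1/\epsilon)\big).$$

*Here $h$ is the highest bid, which need not be known in advance, and the hidden constant is absolute.*

For fixed $\epsilon$, the charge of $O(h)$ per interval from [5] therefore survives under every monotone cost, and now with a ratio close to 1. The same holds for partitions of the plane into rectangles, a setting that [5] left open.

**Earlier work.** Balcan, Blum, Hartline and Mansour [3] obtain ratio $1+\epsilon$ for general classes in unlimited supply, by learning a rule from a random sample of the bidders. Under constraints a sample can mislead, even about a single price. Suppose the seller must choose between two markets. One has $k$ bidders of value 1. The other has very many bidders of value 2, of whom only $k/3$ can be served. A random half of the bidders recommends the price 2, which forfeits a third of the revenue however large $k$ is.

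For multicast pricing, Fiat, Goldberg, Hartline and Karlin [9] obtain a constant fraction of the profit, under assumptions on the profit margin and on competition within markets. For downward-closed constraints, constant ratios are known when the bidders are assigned to their roles at random [6, 7, 11]. They are also known when values come from monotone hazard rate distributions shared within known groups [8]. Those results have no additive loss, and their benchmarks also profit from competition between bidders, so they are not comparable with ours. We know of no earlier guarantee for all monotone costs with ratio close to 1 and a loss that depends only on the dimension, $h$ and $\epsilon$.

**Approach.** Our auction adds hallucinated gains to the objective, as in [5, 12], picks the best solution, and charges thresholds. The danger is that a winner could lower her bid, move the auction to a different rule, and still win. Uniform convergence does not directly exclude this, because the set of winners is selected from an arbitrary set system. We instead count the solutions that a small change in the auction's randomness could make optimal, and show that the dimension keeps this count small.

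Several ingredients are borrowed. Babaioff, Kleinberg and Slivkins [2] lower bids at random in order to compute payments. Independent random weights are used for isolation in [15]. Our counting procedure is in the spirit of Kleitman and Winston [13]. Our random reserve prices resemble the non-uniform exploration of [5].

Section 2 treats finite classes. Section 3 gives the auction when a bound on the bids is known, and Section 4 removes that assumption. Section 5 contains applications, Section 6 the lower bounds and the characterization, and Section 7 open problems.

## 2 Hallucinated Gains for a Finite Class

We begin with an easy baseline that adapts the memorylessness argument of [5, 12]. It is related to consensus estimates [10] and to the exponential mechanism [14].

Suppose $|G|=N$ and all bids are at most $h$. Let $V_g=\mathrm{OPT}_\epsilon(\{g\})$. Give each rule an independent exponential gain $Z_g$ with mean $h/\epsilon$. Select the rule maximizing $V_g+Z_g$, serve its best set (breaking ties in a fixed order), and charge thresholds. Raising a bid only makes available more solutions that contain that bidder, so this auction is truthful.

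Given that $g$ leads, it leads by more than $h$ with probability at least $e^{-\epsilon}\ge1-\epsilon$. In that event, suppose a winner $i$ bids below $g(a_i)$. Since $c$ is monotone, $V_g$ falls by at most $h$, and no other score rises. So $g$ still leads and $i$ loses. Every winner therefore pays at least her price under $g$, and the expected profit is at least

$$\mathbf E[V_{\rm leader}]\ \ge\ \max_g V_g+h/\epsilon-\mathbf E\big[\max_g Z_g\big]\ \ge\ \mathrm{OPT}_\epsilon(G)-(h/\epsilon)\ln N .$$

For rules with $m\ge2$ pieces, $\ln N$ grows like $m\log n$. If the supply is fixed and the number of bidders grows, the bound eventually says nothing. To avoid this we will attach the gains to bidders rather than to rules.

## 3 A Near-Optimal Attribute Auction with Costs

In this section $h$ is a given bound on the bids, and any larger bid is treated as $h$. Fix $0<\epsilon\le1/2$. For $j\ge0$ define

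$$B_j=\frac h{2^j},\qquad \delta_j=\frac1{\lceil 50(j+1)^2/\epsilon\rceil},\qquad \Gamma=1600\sum_{j\ge0}2^{-j}\delta_j^{-8}\ln^2(1/\delta_j).$$

Then $\Gamma=O(\epsilon^{-8}\log^2(1/\epsilon))$ and $\sum_j28\delta_j\le\epsilon$. A bid in $(B_j/2,B_j]$ has *level* $j$. We cut $[0,B_j]$ into $1/\delta_j$ intervals of equal length, called the *cells* of level $j$.

Round every price of every rule down to a multiple of $h/n$. Rounding is a nondecreasing map, so it does not increase the pseudo-dimension. A *plan* is a triple $\theta=(d,S,p)$, where $1\le d\le n$, $c(S)<\infty$, and $p\in[0,h]^S$ lists the prices that some rounded rule of $G_d$ gives to $S$. The elements of $S$ are the *members* of the plan. There are finitely many plans, and we fix an order on them for breaking ties. Deleting members from a plan gives another plan.

**Definition 2.** *The Hallucinated-Plans Auction,* HP, *works as follows. All random choices are independent.*

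0. *For each bidder $i$:*
   - *Draw $U_i$ uniformly from $[0,1]$, and* mark *$i$ with probability $\epsilon$.*
   - *For every cell of every level, draw a* slack *for $i$ uniformly from $[0,1]$.*
   - *Draw a reserve $\sigma_i$, equal to $B_j/2$ with probability $28\delta_j$ for each $j$, and to $0$ otherwise.*

1. *Let $\ell_i=U_ib_i$. A plan is* viable *if each member has a positive bid, each unmarked member has $p_i\le b_i$, and each marked member has $p_i\le\ell_i$.*

2. *Let $j(i)$ be the level of $b_i$. Let $u_i(\theta)$ be the slack of $i$ for the cell of that level containing $p_i$. The* leader *is the viable plan with the largest score*
$$V(\theta)=\sum_{i\in S}\Big[(1-\epsilon)p_i+\delta_{j(i)}B_{j(i)}\big(2-u_i(\theta)\big)\Big]-c(S)-\Gamma dh .$$

3. *Let $\tau_i$ be the infimum of the bids at which $i$ would be a member of the leader. Serve each member of the leader who has $b_i\ge\sigma_i$, and charge her $\max(\tau_i,\sigma_i)$.*

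The second term in the brackets is the hallucinated gain. The marks imitate bidders who lower their bids. The reserves collect a small fraction of each member's value, which will pay for both the gains and the errors in the analysis.

**Lemma 3.1.** *If bidder $i$ raises her bid, every viable plan containing her stays viable and its score does not fall. Consequently* HP *is truthful.*

*Proof.* A gain at level $j$ lies in $[\delta_jB_j,2\delta_jB_j]$, and $2\delta_{j+1}B_{j+1}\le\delta_jB_j$. Within a level, the gain does not depend on the bid. This proves the first claim. Plans without $i$ are unaffected by her bid, so a member of the leader remains a member when she bids more. She therefore faces the threshold $\max(\tau_i,\sigma_i)$. □

The main work is to show that $\tau_i$ is, on average, not much below the leader's price $p_i$. Fix the bids and one level $j$. Let $I$ be the set of bidders at that level, and write

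$$B=B_j,\qquad\delta=\delta_j\le 1/100,\qquad M=800\,\delta^{-6}\ln^2(1/\delta).$$

We consider only plans whose members all have $b_i>0$ and $p_i\le b_i$. The *size* of a plan is $k=|S\cap I|$.

### 3.1 Counting the plans that nearly lead

A *state* consists of the variables $U_i$, the marks, and the slacks. A member $i\in S\cap I$ is *exposed* in $\theta$ if

$$p_i\le\ell_i\quad\text{and}\quad u_i(\theta)\ge\delta^2 .$$

Marking an exposed member does not affect the viability of $\theta$, but may eliminate its rivals. Call $\theta$ a *near-leader* in a state if it is the leader once all its exposed members are marked. The leader is always a near-leader.

Let $R_\theta$ be the map on states that multiplies the $k$ slacks $u_i(\theta)$, $i\in S\cap I$, by $1-\delta^3$. Call $\theta$ a *contender* in a state $\omega$ if $\omega=R_\theta\omega_0$ for a state $\omega_0$ in which $\theta$ is a near-leader. This $\omega_0$ is unique. Let $L(\theta)$ be the set of exposed members of $\theta$ in $\omega_0$. The *test state* of $\theta$ is $\omega_0$ with all of $L(\theta)$ marked. Thus a contender is the leader in its own test state, and is viable in $\omega$.

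**Lemma 3.2.** *In any state $\omega$, the number of contenders with a given $d$ and a given size $k$ is at most $\exp(Md+\delta^3k)$.*

*Proof.* Sort these contenders by decreasing score in $\omega$, breaking ties as the auction does. Put $\alpha=\delta^6$. Suppose $\theta'=(d,S',p')$ precedes $\theta=(d,S,p)$, and let

$$Z=\{i\in L(\theta)\cap S':\ p'_i>\ell_i\}.$$

We first show that

$$Z\neq\emptyset\qquad\text{and}\qquad |Z|\ge\alpha\,|L(\theta)\setminus S'|.\tag{3.1}$$

Pass from $\omega$ to the test state of $\theta$. For each $i\in S\cap I$, the gain that $\theta$ receives from $i$ falls by some $e_i\ge0$. For $i\in L(\theta)$ we have $e_i\ge\delta B\cdot\delta^3\cdot\delta^2=\alpha B$. No other gain changes. So $\theta$ loses $\sum_{i\in S\cap I}e_i$, while $\theta'$ loses at most the terms with $i\in S'$. In the test state, $\theta'$ therefore still precedes $\theta$, and its score is higher by at least $\alpha B|L(\theta)\setminus S'|$.

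If $Z$ were empty, $\theta'$ would be viable in the test state, and $\theta$ would not be the leader there. In general, deleting $Z$ from $\theta'$ gives a plan that is viable there. The deletion does not raise the cost, so it lowers the score by at most $((1-\epsilon)B+2\delta B)|Z|\le B|Z|$. Since $\theta$ is the leader, (3.1) follows.

Next we identify an unknown contender $\theta$ by asking it questions. For each contender, fix a rounded rule $g_\theta$ of $G_d$ that produces its prices. Let $\rho=\delta^{20}$ and

$$r_0=\Big\lceil\frac{\ln(1/\rho)}{\ln(1+\alpha)}\Big\rceil\le40\,\delta^{-6}\ln(1/\delta).$$

In round $r=0,1,\ldots$, let $\theta_r$ be the first contender in the sorted list that would have given the same answers as $\theta$ in all earlier rounds. Let $Q_r$ be its set of $k$ members in $I$, and let $W_r=Q_0\cup\dots\cup Q_{r-1}$. The answer in round $r$ is

- the set $\{i\in Q_r:g_\theta(a_i)\le\ell_i\}$, if $r<r_0$ (an *early* round);
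- the set $(L(\theta)\cap Q_r)\setminus W_r$, if $r\ge r_0$ (a *late* round).

These questions guarantee that

$$\text{no bidder }i\in L(\theta)\cap W_r\text{ is a member of }\theta_r\text{ at a price above }\ell_i.\tag{3.2}$$

To see this, take the first round $s<r$ with $i\in Q_s$. If it was early, then $g_{\theta_r}(a_i)\le\ell_i$. If it was late, then $i\in L(\theta_r)$.

Let $y_r=|L(\theta)\setminus W_r|$. If $\theta_r=\theta$, then $y_{r+1}=0$. Otherwise $\theta_r$ precedes $\theta$, and by (3.2) the corresponding set $Z$ lies in $(L(\theta)\cap Q_r)\setminus W_r$. Then (3.1) gives

$$\alpha\,y_{r+1}\le\alpha\,|L(\theta)\setminus Q_r|\le|Z|\le y_r-y_{r+1}.$$

In both cases $y_{r+1}\le y_r/(1+\alpha)$. Hence $y_r\le x_r$, where $x_r=k(1+\alpha)^{-r}$. Stop at the first $r$ with $x_r<1$. Then $y_r=0$, so $Z$ would be empty, and (3.1) forces $\theta_r=\theta$. The answers therefore determine $\theta$.

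It remains to count the possible answers. For $x\ge0$ and $0<\zeta\le1$,

$$\sum_{s\le x}\binom ks\le\zeta^{-x}(1+\zeta)^k\le\exp\big(x\ln(1/\zeta)+\zeta k\big).\tag{3.3}$$

The possible answers in an early round form a set system of VC dimension at most $d$ on $k$ points. By Sauer's lemma [16] there are at most $\sum_{s\le d}\binom ks$ of them. Apply (3.3) with $\zeta=\rho$. Together, the early rounds contribute at most

$$r_0\big(d\ln(1/\rho)+\rho k\big)\le Md+\delta^3k/2$$

to the logarithm of the count.

A late answer is a subset of $Q_r$ with at most $x_r$ elements. By (3.3) with $\zeta=x_r/k$, there are at most $\exp(x_r\ln(ek/x_r))\le\exp(2\sqrt{x_rk})$ such subsets. Together, the late rounds contribute at most

$$\sum_{r\ge r_0}2k(1+\alpha)^{-r/2}\le\frac{8k\sqrt\rho}{\alpha}=8\delta^4k\le\delta^3k/2 .\qquad\square$$

### 3.2 Bounding the shortfall in payments

From now on $(d,S,p)$ denotes the random leader, and $k$ its size. Let $Y_i=1$ if $i$ is marked and $Y_i=-\epsilon/(1-\epsilon)$ otherwise, so that $\mathbf E[Y_i]=0$. Let $X_i=Y_i$ if $i$ is exposed in the leader, and $X_i=0$ otherwise. The next lemma says that the leader's exposed members are not marked much more often than chance would predict.

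**Lemma 3.3.** $\ \mathbf E\sum_{i\in I}\ln(1+\delta X_i)\le4\delta^3\,\mathbf E[k]+2M\,\mathbf E[d].$

*Proof.* Fix a plan $\theta$ of size $k_\theta$. Its set of exposed members does not depend on the marks. Given the rest of the state, whether $\theta$ is a near-leader does not depend on the marks of those members. Averaging over those marks gives

$$\mathbf E\Big[\mathbf 1\{\theta\text{ leads}\}\prod_{i\in I}(1+\delta X_i)\Big]\le\mathbf E\Big[\mathbf 1\{\theta\text{ is a near-leader}\}\prod_{i\text{ exposed in }\theta}(1+\delta Y_i)\Big]=\Pr[\theta\text{ is a near-leader}].$$

The map $R_\theta$ scales $k_\theta$ independent uniform coordinates by $1-\delta^3$. Hence

$$\Pr[\theta\text{ is a contender}]=(1-\delta^3)^{k_\theta}\Pr[\theta\text{ is a near-leader}].$$

For a plan with parameters $d$ and $k$, let $\Lambda=2Md+2\delta^3k$. By Lemma 3.2, in every state the sum of $e^{-\Lambda}$ over all contenders is at most

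$$\sum_{d\ge1}\sum_{k\ge0}e^{-Md-\delta^3k}\le4e^{-M}\delta^{-3}\le1.$$

Summing over $\theta$, we obtain

$$\mathbf E\Big[e^{-\Lambda}(1-\delta^3)^k\prod_{i\in I}(1+\delta X_i)\Big]\le1,$$

where $\Lambda$ is evaluated at the leader. Jensen's inequality and $-\ln(1-\delta^3)\le2\delta^3$ now give $\mathbf E\sum_i\ln(1+\delta X_i)\le2\delta^3\mathbf E[k]+\mathbf E[\Lambda]$. □

**Lemma 3.4.** $\ \mathbf E\sum_{i\in S\cap I}(p_i-\tau_i)\le12\,\delta B\,\mathbf E[k]+2M\delta^{-2}B\,\mathbf E[d].$

*Proof.* Fix $i\in I$. Let $\theta^+$ and $\theta^-$ be the leaders when $i$ is unmarked and marked, with the rest of the state unchanged. The plan $\theta^+$ does not depend on $U_i$. If $\theta^-\ne\theta^+$, then marking $i$ eliminated $\theta^+$, so $i$ is a member of $\theta^+$ at a price $p^+>\ell_i$. In particular, whenever $i\in S$, she is also a member of $\theta^+$, at a price $p^+\ge p_i$.

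Say that $i$ *switches* if she is a member of $\theta^-$ and $\theta^-\ne\theta^+$.

*Shortfalls cause switches.* Let $\tau^+$ be the value of $\tau_i$ when $i$ is unmarked. It does not depend on $U_i$. Marking $i$ only eliminates plans that contain her, so $\tau_i\ge\tau^+$.

Suppose $i$ is a member of $\theta^+$ and $\tau^+<\ell_i<p^+$. If she were unmarked and bid $\ell_i$, some plan containing her would lead. That plan is also viable when she is marked and bids $b_i$, and by Lemma 3.1 its score is no lower. It therefore beats every viable plan without $i$, so she is a member of $\theta^-$. Since $\ell_i<p^+$, she switches. As $\ell_i$ is uniform on $[0,b_i]$ and $b_i\le B$,

$$\mathbf E\big[\mathbf 1\{i\in S\}(p_i-\tau_i)\big]\le B\Pr[i\text{ switches}].\tag{3.4}$$

Call a switch *tight* if $u_i(\theta^-)<\delta^2$, and *loose* otherwise.

*Tight switches.* Let $w$ be the probability that $i$ is a member of $\theta^+$. Then $\Pr[i\in S]\ge(1-\epsilon)w\ge w/2$.

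If $i$ switches and her two prices lie in the same cell, then $\ell_i\in[p^+-\delta B,p^+)$. Since $b_i>B/2$, this has probability at most $2\delta w$.

In any other tight switch, her price in $\theta^+$ lies in a cell $q$, and her slack for a different cell $q'$ is below $\delta^2$. Let $E_q$ be the event that she is a member of $\theta^+$ with a price in $q$. Increasing her slack for $q'$ preserves $E_q$, because it only lowers the scores of rival plans. So the probability that $E_q$ holds and this slack is below $\delta^2$ is at most $\delta^2\Pr[E_q]$. Summing over $q$ and the at most $1/\delta$ choices of $q'$ gives $\delta w$. Altogether,

$$\sum_{i\in I}\Pr[i\text{ has a tight switch}]\le6\delta\,\mathbf E[k].\tag{3.5}$$

*Loose switches.* Averaging $X_i$ over the mark of $i$ gives

$$\epsilon\big(\mathbf 1\{i\text{ is exposed in }\theta^-\}-\mathbf 1\{i\text{ is exposed in }\theta^+\}\big).$$

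This is zero if $\theta^-=\theta^+$. Otherwise $i$ is not exposed in $\theta^+$, and she is exposed in $\theta^-$ exactly when she has a loose switch. Thus $\mathbf E[X_i]=\epsilon\Pr[i\text{ has a loose switch}]$.

If $i$ is exposed in either plan, she is a member of both. Hence $\mathbf E[X_i^2]\le\mathbf E[Y_i^2]\Pr[i\in S]\le2\epsilon\Pr[i\in S]$. Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$ in Lemma 3.3, we get

$$\delta\sum_{i\in I}\mathbf E[X_i]\le(2\epsilon\delta^2+4\delta^3)\,\mathbf E[k]+2M\,\mathbf E[d].$$

Dividing by $\epsilon\delta$ and using $\delta\le\epsilon$ yields

$$\sum_{i\in I}\Pr[i\text{ has a loose switch}]\le6\delta\,\mathbf E[k]+2M\delta^{-2}\,\mathbf E[d].\tag{3.6}$$

The lemma follows from (3.4), (3.5) and (3.6). □

**Theorem 3.1.** *If all bids are at most $h$, then for every $d_0\ge1$ the expected profit of* HP *is at least $\mathrm{OPT}_{2\epsilon}(G_{d_0})-(\Gamma+1)d_0h$.*

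*Proof.* The reserves are independent of the leader and of the $\tau_i$. Consider a member $i$ of the leader at level $j$. With probability at least $1-\epsilon$ her reserve is zero and she pays $\tau_i$. With probability $28\delta_j$ it is $B_j/2<b_i$, and she pays at least $B_j/2$. So her expected payment is at least $(1-\epsilon)\tau_i+14\delta_jB_j$. The set actually served is a subset of $S$ and costs at most $c(S)$.

Sum Lemma 3.4 over all levels. Its last terms add up to $\Gamma h\,\mathbf E[d]$. The expected profit is therefore at least

$$\mathbf E\Big[\sum_{i\in S}\big((1-\epsilon)p_i+2\delta_{j(i)}B_{j(i)}\big)-c(S)-\Gamma dh\Big]\ \ge\ \mathbf E[V(\text{leader})].$$

Suppose $d_0\le n$. Take $g\in G_{d_0}$ and a set $T$ of finite cost whose bidders accept $g$. The unmarked bidders of $T$ with positive bids, at their rounded prices, form a viable plan. Rounding loses at most $h$ in total, so the expected score of this plan is at least

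$$(1-\epsilon)^2\sum_{i\in T}g(a_i)-h-c(T)-\Gamma d_0h .$$

This gives the claim. If $d_0>n$, the claimed bound is at most $-\Gamma h$, which is the score of the empty plan with $d=1$. □

## 4 Removing the Need to Know $h$

**Definition 3.** *The auction* HP$^+$ *puts each bidder in a sample independently with probability $\epsilon$, and rejects the sample. Let $\hat h$ be the highest sampled bid, or $0$ if there is none. If $\hat h=0$, it rejects everyone. Otherwise it runs* HP *with bound $\hat h$ on the remaining bidders.*

*Proof of Theorem 1.1.* Sampled bidders never win, and the others cannot affect $\hat h$. So HP$^+$ is truthful.

List the bidders by decreasing bid. Those who bid above $\hat h$ all precede the first sampled bidder, so their expected number is at most $1/\epsilon$.

Take $g\in G_d$ and a set $T$ of bidders who accept it. Remove from $T$ the sampled bidders and those who bid above $\hat h$. This does not raise the cost, and it leaves expected revenue at least $(1-\epsilon)\sum_{i\in T}g(a_i)-h/\epsilon$. Apply Theorem 3.1 conditionally on the sample, using $\hat h\le h$. (If $\hat h=0$, the remaining revenue is zero and there is nothing to prove.) The expected profit is at least

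$$\mathrm{OPT}_{3\epsilon}(G_d)-(\Gamma+1+1/\epsilon)\,dh .$$

Finally, replace $\epsilon$ by $\epsilon/3$. □

## 5 Market Segments and Multicast Pricing

In this section $\epsilon$ is fixed, and $c$ is any monotone cost unless stated otherwise.

**Lemma 5.1.** *Consider decision trees on $\mathbb R^D$ with at most $m$ leaves, in which each internal node compares one coordinate with a threshold and each leaf holds a price. This class has pseudo-dimension $O(m\log 2D)$.*

*Proof.* Fix $x$ pairs $(a,r)$. Record the shape of the tree and the coordinate used at each internal node. For each leaf, record how many of the pairs reaching it have $g(a)>r$ and how many have $g(a)\le r$.

These counts tell us how many pairs go each way at each node, so they determine the splits from the root down. Within each leaf they also determine which pairs have $g(a)>r$. If all subsets occur, then $2^x\le(4D)^m\binom{x+2m}{2m}$, and so $x=O(m\log 2D)$. □

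Theorem 1.1 now has the following consequences. In the first three, one auction achieves the bound for all $m$ at once.

1. **Intervals.** Against rules with $m$ pieces on a line, the additive loss is $O(mh)$. Against decision trees with $m$ leaves on $D$ attributes, it is $O(mh\log 2D)$.

2. **Rectangles.** Every partition of a planar rectangle into $m$ axis-parallel (half-open) rectangles can be refined by recursive axis-parallel cuts into $O(m)$ rectangles [4]. So the loss against such partitions is also $O(mh)$. This answers the planar case of the second open problem in [5], even in the presence of costs.

3. **Multicast pricing.** Here attributes are nodes of a rooted tree, and $c(S)$ is the total cost of the edges joining $S$ to the root. Let $G_m$ consist of the rules that are nonzero on at most $m$ nodes. The pairs in a shattered set have $r\ge0$ and distinct nodes, and some rule is positive on all of those nodes. So $G_m$ has pseudo-dimension at most $m$. The auction earns a $1-\epsilon$ fraction of the revenue of any solution with one price per node, less its cost, less $O(h)$ for each node at which that solution sells.

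4. **Known bundles.** Suppose each bidder wants a publicly known bundle of $q$ items, which have arbitrary supplies. Item pricings are linear functions of the bundle, so they have pseudo-dimension at most $q$. The loss against the best item prices with the best rationing is $O(qh)$.

## 6 Which Classes Admit Near-Optimal Auctions?

**The loss $dh$ is necessary.** Let $c=0$. Take $d$ bidders with distinct attributes, and all rules with prices in $\{h/2,h\}$. Draw the bids independently and uniformly from these two values. The best rule earns $3dh/4$ in expectation, while a truthful auction earns at most $dh/2$. For $\epsilon\le1/6$ the additive loss is therefore at least $dh/8$.

**Monotonicity cannot be dropped.** Suppose the seller must serve everyone or no one, and the benchmark is a single price. Let $\pi$ be the probability of serving when all bids are 1. Fix coins for which the auction does so. Raising bids one at a time keeps everyone served, so when all bids are 2, every threshold is at most 1. The expected revenues on these two inputs are at most $\pi n$ and $(2-\pi)n$, against benchmarks $n$ and $2n$. On one of them the auction earns at most $2/3$ of the benchmark.

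For prices in a fixed range we can say exactly which classes are tractable. A class *$\mu$-shatters* attributes $a_1,\ldots,a_x$ if there are numbers $r_i$ such that, for every $T\subseteq\{1,\ldots,x\}$, some rule has $g(a_i)\ge r_i+\mu$ for $i\in T$ and $g(a_i)\le r_i-\mu$ for $i\notin T$.

We use the following consequence of the covering bound of Alon, Ben-David, Cesa-Bianchi and Haussler [1]. Suppose that a class is uniformly bounded and that, for each $\mu>0$, the sets it $\mu$-shatters have bounded size. Then for each $\mu>0$ there is a function $N(k)=e^{o(k)}$ with this property: for any $k$ attributes, the class can be split into at most $N(k)$ groups, so that two rules in one group differ by at most $\mu/2$ at each of those attributes.

**Theorem 6.1.** *Fix $H>1$ and a nonempty class $G$. Suppose all prices and bids lie in $[1,H]$. The following are equivalent.*

*(i) For every $\epsilon>0$ there is a constant $C$ such that, for any number of bidders, any attributes and any monotone cost, some truthful auction has expected profit at least $\mathrm{OPT}_\epsilon(G)-C$ on all bids.*

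*(ii) The same holds for the cost $c=0$.*

*(iii) For every $\mu>0$, the sets that $G$ $\mu$-shatters have bounded size.*

*Proof.* Clearly (i) implies (ii).

*(ii) implies (iii).* Take $n$ bidders whose attributes are $\mu$-shattered, and let $t_i=r_i+\mu$. Draw the bids independently with $\Pr[b_i\ge p]=1/p$ for $p\in[1,H]$. A truthful auction earns at most $n$ in expectation.

Let the benchmark use the rule associated with $T=\{i:b_i\ge t_i\}$. Given $T$, a bidder $i\in T$ pays $t_i$ in expectation at any price in $[t_i,H]$. This case has probability $1/t_i$, so it contributes 1. A bidder outside $T$ is offered some $p\le t_i-2\mu$, and

$$p\Pr[p\le b_i<t_i]=1-p/t_i\ge2\mu/H .$$

So the benchmark earns at least $n(1+2\mu/H)$ in expectation. Since $\mu\le H/2$, taking $\epsilon=\mu/(2H)$ gives $C\ge n\mu/H$. This bounds $n$.

*(iii) implies (i).* We may assume $\epsilon\le1/2$. Run HP with $h=H$ and $G_1=G$, allowing only plans with $d=1$. Only finitely many levels occur. The dimension entered Section 3 only through Lemma 3.2, so it suffices to replace that lemma, and the function $\Lambda$, at each level.

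Fix a level and put $\mu=\delta^3/(4(M+1))$. We may assume $n\ge2H/\mu$ at every level that occurs, since for bounded $n$ we can reject everyone. Rounded rules from one group then differ by at most $\mu$.

Call a member $i\in S\cap I$ of a plan *borderline* if $\ell_i<p_i\le\ell_i+\mu$, and let $z$ be the number of borderline members. A borderline member of the leader is unmarked, and then the leader does not depend on her $U_i$. Since $b_i\ge1$, the leader has $\mathbf E[z]\le\mu\,\mathbf E[k]$.

We count the contenders with given $k$ and $z$. In an early round, the answer now consists of the group of $g_\theta$ with respect to $Q_r$, together with the set of borderline members of $\theta$ in $Q_r$. Late rounds are unchanged.

Property (3.2) still holds. Suppose $i\in L(\theta)$ was covered in an early round and is a member of $\theta_r$. Her price in $\theta_r$ is at most $\ell_i+\mu$, because the groups agree. She is not borderline in $\theta_r$, because she is not borderline in $\theta$. So her price in $\theta_r$ is at most $\ell_i$.

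An early round has at most $N(k)\sum_{s\le z}\binom ks$ answers. The computation in Lemma 3.2, with $z$ in place of $d$, bounds the number of contenders by $N(k)^{r_0}\exp(Mz+\delta^3k)$. Since $r_0\ln N(k)=o(k)$, there is a constant $C_0$ such that

$$\Lambda=(M+1)z+\tfrac74\delta^3k+C_0$$

makes the sum of $e^{-\Lambda}$ over all contenders at most 1 in every state. This constant depends only on $G$, $H$ and $\delta$. By the choice of $\mu$, the leader has $\mathbf E[\Lambda]\le2\delta^3\mathbf E[k]+C_0$.

Lemmas 3.3 and 3.4 therefore hold with $C_0$ in place of $2M\,\mathbf E[d]$. Summing over the finitely many levels, as in Theorem 3.1, gives expected profit at least $\mathrm{OPT}_{2\epsilon}(G)-C$. Replacing $\epsilon$ by $\epsilon/2$ gives (i). □

## 7 Conclusions and Open Problems

For fixed $\epsilon$, price discrimination costs a prior-free seller $O(h)$ per dimension of the class of rules, whatever monotone costs or constraints she faces. Three questions remain.

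1. What is the right dependence on $\epsilon$? For finite classes Section 2 needs only $1/\epsilon$, and we do not expect the exponent 8 to be tight.

2. HP needs an exact optimizer for the perturbed pricing problem. Can an approximation algorithm be used in its place?

3. Our benchmark posts prices and then rations. Can the same loss be achieved against benchmarks that also profit from competition, such as the envy-free benchmark of [7] with attributes?
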